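# Memoryless control design for generic discrete switched affine systems with a stable cycle and an input delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discrete switched affine systems with a delayed switching input, together with a cycle of modes whose monodromy matrix is Schur. For Lebesgue almost every such system and every constant delay, a time-invariant function of the delayed state alone stabilizes the limit cycle. The stabilization is global, exponential, and robust to sufficiently small uncertainties. For these systems, one law serves a finite set of constant delays if and only if the delays are congruent modulo the period of the cycle. Scalar examples show that exceptional systems exist for every delay.

## 1. Introduction

In a switched affine system, the controller acts only by selecting one of finitely many affine maps. The model is common in power electronics. In discrete time the state generally cannot be held at a prescribed point, so one stabilizes either a neighborhood of that point (Deaecto and Geromel, 2017) or a limit cycle.

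Without delay, a cycle of modes with a Schur monodromy matrix can be stabilized by a periodically time-varying law (Egidio et al., 2020). Time-varying Lyapunov functions also give output feedback designs (Deaecto et al., 2023). Serieye et al. (2023) showed that no clock is needed under state feedback, since a min-switching function of the current state suffices.

When the switching input is delayed, Portilla et al. (2024) recover this result by applying the min-switching rule to a predicted state. Portilla et al. (2026) treat uncertain systems with a unit delay. Predictors have also been built for delayed continuous inputs under state-dependent switching (Katsanikakis et al., 2026). All these predictors store the inputs that have been issued but not yet applied.

Portilla et al. (2026, Section 2.4) first write the delayed loop as an output feedback problem whose output is the delayed state. They observe that the delay-free method does not apply, and then introduce a predictor. We ask whether that output feedback problem can be solved as posed, with no predictor, stored input or clock. We know of no earlier answer. Alves Lima et al. (2026) remove memory from controllers of switched linear systems, but there the switching is external and the control is a continuous input.

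The difficulty is that the law must return the same mode whatever inputs are pending. Moreover, with finitely many modes it cannot record them in the state through small variations of the input.

We show that the problem is nevertheless solvable for almost every system, in every dimension, for every cycle with a Schur monodromy matrix and every constant delay. All modes may be unstable. For these systems we also determine exactly which finite sets of delays one law can handle (Theorem 1). The restriction to almost every system cannot be removed (Proposition 1).

The design lets one mode run until the state reaches a small set, and then guides it along a prepared route. Waiting for a small set recalls Ott et al. (1990), and using the environment as memory is familiar in reinforcement learning (Peshkin et al., 1999). The main work here is to show that a solution which meets a route with the wrong pending inputs recovers in bounded time.

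Section 2 states the problem, Section 3 gives the design and the main result, Section 4 contains examples, and Section 5 concludes.

**Notation.** We write $\langle x\rangle=1+|x|$. Modes are letters of $\mathbb K=\{\mathtt 1,\mathtt 2,\dots,K\}$, with $K\ge2$. For a word $w=w_0\cdots w_{k-1}$, $|w|=k$ is its length, and $w^j$ and $w^\infty$ are its repetitions. The free group on $\mathbb K$ is $\mathbb F$. A vector $z$ is *cyclic* for $A$ if $z,Az,\dots,A^{n-1}z$ span $\mathbb C^n$, or equivalently if no left eigenvector of $A$ annihilates $z$. We write $a\asymp b$ if $a/b$ lies between two positive constants.

## 2. Problem formulation

### 2.1 Uncertain switched affine systems with a memoryless delayed law

Let $f_j(x)=A_jx+B_j$, $j\in\mathbb K$, be the nominal modes on $\mathbb R^n$. For a delay $d\ge1$ and a law $u:\mathbb R^n\to\mathbb K$, consider

$$x_{k+1}=f_{\sigma_k}(x_k)+\Delta_k,\qquad |\Delta_k|\le\varepsilon\langle x_k\rangle,\qquad \sigma_{k+d}=u(x_k),\qquad k\ge0. \tag{1}$$

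A sequence satisfying (1) is an *$\varepsilon$-solution*. Its *pending word* at time $k$ is $\sigma_k\cdots\sigma_{k+d-1}$. The initial state and the initial pending word are arbitrary. The term $\Delta_k$ covers any time-varying polytopic uncertainty whose vertices lie within $\varepsilon$ of the nominal matrices.

For a word $w$, let $f_w=f_{w_{|w|-1}}\circ\cdots\circ f_{w_0}$, with linear part $A_w$. Thus $A_{vw}=A_wA_v$. For invertible modes, this notation extends to $w\in\mathbb F$.

### 2.2 Hybrid limit cycles

A *cycle* is a periodic sequence $(\nu_i)$ of modes, with minimal period $N$. We also write $\nu$ for the word $\nu_0\cdots\nu_{N-1}$.

**Assumption 1.** The monodromy matrix $A_\nu$ is Schur.

This is equivalent to the periodic Lyapunov inequalities assumed by Serieye et al. (2023) and Portilla et al. (2024, 2026). It gives a unique $N$-periodic sequence satisfying $\rho_{i+1}=f_{\nu_i}(\rho_i)$.

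By variation of constants, there are $C>0$ and $\alpha\in(0,1)$ such that, for small $\varepsilon$,

$$|x_k-\rho_{k+i}|\le C\alpha^k|x_0-\rho_i|+C\varepsilon \tag{2}$$

whenever $\sigma_j=\nu_{j+i}$ for all $j<k$.

### 2.3 Control objectives

**Definition 1.** A law $u$ *robustly stabilizes $\nu$ with delay $d$* if there are $\varepsilon_0,r,C>0$ and $\alpha\in(0,1)$ such that every $\varepsilon$-solution with $0\le\varepsilon\le\varepsilon_0$ has the following properties.

(a) If $|x_0-\rho_i|\le r$ and the initial pending word is $\nu_i\cdots\nu_{i+d-1}$, then $\sigma_k=\nu_{k+i}$ and (2) hold for all $k$.

(b) For any initial data, there is a phase $i$ such that $\sigma_k=\nu_{k+i}$ for all $k\ge C(1+\log\langle x_0\rangle)$, and

$$|x_k-\rho_{k+i}|\le C\alpha^k\langle x_0\rangle+C\varepsilon\qquad\text{for all }k\ge0.$$

Given a finite nonempty set $\mathcal D$ of delays, we seek one law that has this property for every $d\in\mathcal D$. We put $\bar d=\max\mathcal D$.

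## 3. Memoryless control design

### 3.1 Properties of generic systems

We use two standard facts about free groups (Lyndon and Schupp, 1977). Two noncommuting elements generate a free group of rank two. A nontrivial element that is not a proper power commutes only with its own powers.

**Lemma 1.** For Lebesgue almost every $(A_j,B_j)_{j\in\mathbb K}$, the following hold.

- **(G1)** For every nonempty word $w$, the eigenvalues $\lambda_1,\dots,\lambda_n$ of $A_w$ are nonzero, and $\prod_i\lambda_i^{k_i}\ne1$ for all $k\in\mathbb Z^n\setminus\{0\}$. In particular, $f_w$ has a unique fixed point $p_w$.
- **(G2)** Call the left-infinite word $\cdots aav$ the *address* of $f_v(p_a)$. The difference of two points with different addresses is cyclic for every $A_j$, and hence nonzero.
- **(G3)** If $n\ge2$ and $a,b\in\mathbb F$ do not commute, then $A_a$ and $A_b$ have no common complex eigenvector. If moreover $a$ is a letter, every eigenvector of $A_b$ is cyclic for $A_a$.
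- **(G4)** Let $\mu$ be an eigenvalue of $A_j$ and $\lambda$ one of $A_w$, where the word $w$ contains a letter other than $j$. Then $\log|\mu|/\log|\lambda|\notin\mathbb Q+\mathbb Q\,(\arg\mu)/\pi$.

**Proof.** There are countably many conditions, so each can be treated separately.

For (G1), the product of $\prod_i\lambda_i^{k_i}-1$ over all orderings of the eigenvalues is a rational function of the matrix entries. It is nonzero when all $A_j$ equal one diagonal matrix with distinct prime entries.

For (G2), the determinant expressing cyclicity is a rational function of the data. Take all $A_j$ equal to $\operatorname{diag}(t_1,\dots,t_n)$, with distinct $t_i\in(0,1/K)$, and take $B_j=(j,\dots,j)^\top$. The point with address $\cdots c_2c_1c_0$ has $i$th coordinate $\sum_kc_kt_i^k$. Since $(K-1)t_i/(1-t_i)<1$, points with different addresses differ in every coordinate. The determinant is therefore nonzero for this choice.

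For (G3), each assertion fails on a Zariski closed subset of $\mathrm{GL}_n(\mathbb C)^K$, because left and right eigenvectors range over projective spaces. One example therefore suffices.

The matrix $S=\left[\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right]$ and its transpose freely generate a free group (Sanov, 1947). Hence so do the unipotent matrices $S_j=(S^\top)^jS(S^\top)^{-j}$, $j\in\mathbb K$. Let $A_j$ be the action of $S_j$ on $\operatorname{Sym}^{n-1}\mathbb C^2$.

For nontrivial $a\in\mathbb F$, the matrix $S_a$ has infinite order and determinant one. Either its eigenvalue ratio is not a root of unity, or it is a nontrivial unipotent matrix up to sign. In both cases, every eigenvector of $A_a$ is a product of $n-1$ eigenvectors of $S_a$.

Noncommuting $S_a,S_b$ generate a nonsolvable group, so they share no eigenvector. Unique factorization gives the first assertion. If $a$ is a letter, $A_a$ is a single Jordan block. Its only invariant hyperplane consists of the forms divisible by the eigenvector of $S_a$, which gives the second assertion.

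For (G4), multiply by $t>0$ the matrix of a letter of $w$ other than $j$. This leaves $\mu$ unchanged and adds a positive integer multiple of $\log t$ to $\log|\lambda|$. Only countably many $t$ violate the condition, and Fubini's theorem concludes. ∎

The first assertion of (G3) is related to the strong density of generic free subgroups (Breuillard et al., 2012).

By (G1), the eigenvalues of each $A_w$ are simple and lie off the unit circle. Two of them have equal moduli only if they are conjugate, and the argument of a nonreal one is an irrational multiple of $\pi$.

In Sections 3.2 and 3.3 we assume (G1)–(G4), Assumption 1, $N\ge2$, and that the elements of $\mathcal D$ are congruent modulo $N$.

### 3.2 Definition and properties of the gates

Since $|\det A_\nu|<1$, some mode has a determinant of modulus less than one. Call it $\mathtt 1$, choosing a Schur mode if there is one.

Definition 1 and (G1)–(G4) are invariant under affine changes of coordinates. We may thus assume that $f_1(x)=A_1x$ and that $\mathbb R^n$ is an orthogonal sum $E_1\oplus\cdots\oplus E_s$. Each $E_i$ is identified with $\mathbb R$ or $\mathbb C$, and $A_1$ acts on it as multiplication by $\mu_i$, where

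$$|\mu_1|>\dots>|\mu_s|,\qquad |\mu_s|<1.$$

Let $\Pi_i$ be the projection onto $E_i$. A real vector is cyclic for $A_1$ exactly when all its projections are nonzero. We distinguish **Case S**, where $|\mu_1|<1$, from **Case U**, where $|\mu_1|>1$ and hence $s\ge2$.

Distances are measured by

$$\operatorname{dist}(x,y)=\log\Big(1+\frac{|x-y|}{\min(\langle x\rangle,\langle y\rangle)}\Big).$$

This is a metric, because $\langle\cdot\rangle$ is 1-Lipschitz. For it, invertible affine maps are Lipschitz, the functions $x/\langle x\rangle$ and $1/\langle x\rangle$ are uniformly continuous, and $\langle x\rangle\le e^{\operatorname{dist}(x,y)}\langle y\rangle$.

Consequently, there is $\Lambda\ge2$ such that, for small $\varepsilon$, every solution satisfies $\langle x_{k+1}\rangle\le\Lambda\langle x_k\rangle$ and

$$\operatorname{dist}\big(x_{k+j},f_{\sigma_k\cdots\sigma_{k+j-1}}(y)\big)\le\Lambda^j\big(\operatorname{dist}(x_k,y)+\varepsilon\big)\qquad\text{for all }y. \tag{3}$$

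The next lemma is an elementary relative of the results on proximal elements of Gol'dsheid and Margulis (1989).

**Lemma 2.** In Case U, there is a word $\omega$, not a proper power, such that $A_\omega$ is Schur and has a simple real eigenvalue $\lambda$ strictly larger in modulus than the others.

**Proof.** If $A_\nu$ has a real dominant eigenvalue, take $\omega=\nu$. Otherwise, let $\chi e^{\mathrm i\vartheta}$, with $0<\chi<1$, be a dominant eigenvalue. Choose right and left eigenvectors $z,g$ with $gz=1$.

By (G3), $z$ and $\bar z$ are cyclic for $A_1$. Hence $a_t=gA_1^tz$ and $b_t=gA_1^t\bar z$ are nonzero linear forms in the $t$th powers of the eigenvalues of $A_1$. The pairwise products of these eigenvalues are distinct by (G1), so $a_tb_t\ne0$ for some $t\ge0$.

Let $j\to\infty$ along a sequence for which $e^{\mathrm ij\vartheta}\to c=\bar a_t/|a_t|$. Then

$$\chi^{-j}A_\nu^jA_1^t\to(czg+\bar c\bar z\bar g)A_1^t.$$

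The eigenvalues of the limit are $|a_t|+|b_t|$, $|a_t|-|b_t|$ and $n-2$ zeros. For a large such $j$, the word $\mathtt 1^t\nu^j$ therefore has the required spectral properties. So does the shortest word of which it is a power. ∎

In Case U, fix such a word $\omega$. It contains a letter other than $\mathtt 1$. Choose real right and left eigenvectors $\xi,\ell$ such that $\lambda^{-j}A_\omega^j\to\xi\ell$, and put

$$\Theta=\{\pm\lambda^j:j\in\mathbb Z\}.$$

By (G4), $\mu_i^k\notin\Theta$ for $k\ne0$. By (G1), (G4) and Kronecker's theorem, every tail of $(\mu_i^k)_{k\ge0}$ is dense in $\mathbb R^*/\Theta$ if $\mu_i$ is real, and in $\mathbb C^*/\Theta$ otherwise.

Take nonzero vectors $e_i\in E_i$, to be specified in Lemma 5. The set of *gates* is $G=\{0\}$ in Case S. In Case U it is

$$G=\{0\}\cup\{\pm\lambda^{-M}e_i:\ M\ge0,\ |\mu_i|>1\}.$$

**Lemma 3.** For every $\delta>0$ there is $T$ such that, for every $x$, some $k\le T$ satisfies $\operatorname{dist}(A_1^kx,G)<\delta/2$ or $\langle A_1^kx\rangle\le\delta\langle x\rangle$.

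**Proof.** Suppose that $x^l$ violates the claim for $T=l$. Along a subsequence, either $x^l\to x$, or $x^l/\kappa_l\to x\ne0$ with $\kappa_l\to\infty$. In Case U we can take $\kappa_l\in\Theta$.

Suppose that $x$ has a nonzero component in an expanding $E_i$, and take the least such $i$. Then $A_1^kx=\mu_i^k\Pi_ix+o(|\mu_i|^k)$. By density, there are $k$ and $\kappa\in\Theta$, with $|\kappa|\ge1$, for which $|A_1^kx-\kappa e_i|/|\kappa|$ is as small as we wish. For large $l$, $A_1^kx^l$ is then within $\delta/2$ of the gate $\kappa e_i$ or $\kappa_l\kappa e_i$.

Otherwise $A_1^kx\to0$. For a fixed large $k$ and all large $l$, this gives the first alternative if $x^l$ converges, and the second if it is unbounded. Each case is a contradiction. ∎

### 3.3 Definition and properties of the routes

In Case S, put $h_d=\mathtt 1^d\mathtt 2^{d+1}\mathtt 1$ and $m=\bar d$.

In Case U, put $h_d=\mathtt 1^d\mathtt 2$ and $e=e_1$. Let $\zeta$ be a complex eigenvector of $A_1$ for $\mu_1$. The vector $A_2\zeta$ is an eigenvector of $A_2A_1A_2^{-1}$, so it is cyclic for $A_1$ by (G3). We can thus fix $m\ge\bar d$ with $\ell A_1^mA_2\zeta\ne0$. The real linear forms $\phi_d(z)=\ell A_{h_d\mathtt 1^m}z$ on $E_1$, extended complex linearly, satisfy

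$$\phi_d(\zeta)=\mu_1^d\,\ell A_1^mA_2\zeta\ne0. \tag{4}$$

We require $\phi_d(e)\ne0$ for all $d\in\mathcal D$.

A *route* consists of a delay $d\in\mathcal D$, an origin $q$ and an infinite word $\gamma$ from the following table. Here $M\ge0$ and $\kappa=\pm\lambda^{-M}$.

| Type | Case | Origin $q$ | Word $\gamma$ |
|---|---|---|---|
| I | S | $0$ | $h_d\mathtt 1^m\nu^\infty$ |
| I | U | $\kappa e$ | $h_d\mathtt 1^m\omega^M\nu^\infty$ |
| II | U | $p_\omega+\kappa\phi_d(e)\xi$ | $\omega^M\nu^\infty$ |
| III | both | $\rho_0$ | $\nu^\infty$ |

Routes of type I lead from a gate to the limit cycle. The other two types are their limits.

A *marker* is a route together with a prefix $w$ of $\gamma$, where $|w|\ge|h_d|$ is required in type I. Its *position* is $f_w(q)$, its *future* is the remainder of $\gamma$, and its *label* is the letter $\gamma_{|w|+d}$. We use one symbol for a marker and its position, and write $\Gamma$ for the set of positions.

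**Lemma 4.** (a) There are $C_0\ge1$ and $\beta\in(0,1)$ such that, for every marker $y$ and every prefix $v$ of its future,

$$\langle f_v(x)\rangle\le C_0\big(\beta^{|v|}\langle x\rangle+1\big)\quad\text{for all }x, \tag{5}$$

$$\operatorname{dist}(f_v(x),f_v(y))\le C_0\operatorname{dist}(x,y)\quad\text{if }\operatorname{dist}(x,y)\le1/C_0. \tag{6}$$

Markers in a bounded set reach the final part $\nu^\infty$ of their routes within a bounded number of letters.

(b) Every sequence of markers has a subsequence $y_l$ along which $d$ is constant, the futures converge letter by letter, and one of the following holds.

- *Finite limit:* $y_l$ converges to a marker with that delay and the limit future.
- *Infinite limit* (Case U only): $y_l/\kappa_l\to A_wz$, where $\kappa_l\in\Theta$ and $|\kappa_l|\to\infty$. Either $z=e$, $\gamma=h_d\mathtt 1^m\omega^\infty$ and $|w|\ge|h_d|$ (type I), or $z=\phi_d(e)\xi$ and $\gamma=\omega^\infty$ (type II). The word $\gamma$ is $w$ followed by the limit future.

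In particular, $\Gamma$ is closed.

**Proof.** A future consists of at most $m$ letters $\mathtt 1$, a piece of $\omega^\infty$ (in Case U), and a tail of $\nu^\infty$. Since $A_\omega$ and $A_\nu$ are Schur, (5) follows. The routes of Case S and those of type III are finite in number and converge to the cycle, so the other claims are immediate for them.

In Case U, after $j\le M$ blocks $\omega$, a route of type I is at

$$p_\omega+A_\omega^j\big(f_{h_d\mathtt 1^m}(0)-p_\omega\big)\pm\lambda^{j-M}z_j,\qquad z_j=\lambda^{-j}A_\omega^jA_{h_d\mathtt 1^m}e. \tag{7}$$

The vectors $z_j$ are nonzero and tend to $\phi_d(e)\xi\ne0$. A route of type II is at $p_\omega\pm\lambda^{j-M}\phi_d(e)\xi$.

Let $R(y)$ count those of the $M$ blocks that are not yet completed at $y$. These formulas give $\langle y\rangle\asymp|\lambda|^{-R(y)}$, which proves the last claim of (a). Also $\|A_v\|\le C|\lambda|^{R(y)-R(f_v(y))}$. Hence $\|A_v\|\langle y\rangle\le C'\langle f_v(y)\rangle$, which implies (6).

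For (b), pass to a subsequence with fixed type, sign and delay, and extract further as needed. The points where the final part $\nu^\infty$ starts are bounded. If the number of letters read in that part tends to infinity, we therefore obtain a finite limit of type III.

Otherwise, let $j$ be the number of completed blocks, and use (7).

- If $M$ is bounded, a subsequence is constant.
- If $M\to\infty$ and $j$ is bounded, we obtain an infinite limit of the original type.
- If $j\to\infty$ and $M-j$ is bounded, we obtain a finite limit of type II.
- If $j\to\infty$ and $M-j\to\infty$, we obtain an infinite limit of type II. ∎

The next lemma is the key to recovery. A wrong input moves the state away from all routes and gates, by an amount that is uniform over the state space.

**Lemma 5.** The vectors $e_i$ can be chosen so that every word $v$, possibly empty, has a constant $c_v>0$ with the following properties.

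(a) If markers $y,y'$ satisfy $\operatorname{dist}(f_v(y),y')<c_v$, then $v$ is a prefix of the future of $y$. If moreover $v$ is empty, then $y$ and $y'$ have the same label.

(b) We have $|\Pi_if_v(y)|\ge c_v\langle f_v(y)\rangle$ for all $i$ and all $y\in\Gamma$. The same holds for $y\in G$ if $v$ contains a letter other than $\mathtt 1$.

**Proof.** *Choice of the vectors in Case U.* Consider the following affine maps of $z\in E_1$, together with their linear parts:

$$f_w(\kappa z),\qquad f_w(p_\omega+\kappa\phi_d(z)\xi),\qquad f_w(\rho_0).$$

Here $w$ is any word, $\kappa\in\Theta$ and $d\in\mathcal D$. Choose $e$ so that distinct maps in this countable family have distinct values at $e$. Require also that $\Pi_kF(e)\ne0$ for every map $F$ in the family with $\Pi_kF\not\equiv0$.

For $i\ge2$, impose the latter condition on $e_i$ for the maps $f_w(\kappa z)$ and $A_wz$ on $E_i$. These conditions exclude countably many proper affine subspaces, so they can all be met.

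*Proof of (b).* A sequence of gates has a subsequence that is constant or of the form $\kappa_le_i$ with $|\kappa_l|\to\infty$. With Lemma 4(b), it therefore suffices to show that three kinds of vectors are cyclic for $A_1$.

The first kind consists of the points $f_v(y)$ in the statement. Setting the vectors $e_i$ to zero gives a point whose address is not $\cdots\mathtt{111}$. That point is cyclic by (G2), and the choice of the $e_i$ then gives the claim.

The second kind consists of the vectors $A_w\xi$. Such a vector is an eigenvector of $A_{w^{-1}\omega w}$. In $w^{-1}\omega w$, some letter other than $\mathtt 1$ has nonzero exponent sum. This element therefore does not commute with $\mathtt 1$, and (G3) applies.

The third kind consists of the vectors $A_we_i$, where $w$ is not a power of $\mathtt 1$. If $w^{-1}\mathtt 1w$ commuted with $\mathtt 1$, exponent sums would force it to equal $\mathtt 1$, and $w$ would be a power of $\mathtt 1$. By (G3), $A_w$ thus maps eigenvectors of $A_1$ to cyclic vectors. So no $\Pi_kA_w$ vanishes on $E_i$, and the choice of $e_i$ concludes.

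*Proof of (a).* Suppose that pairs $y_l,y_l'$ violate the claim while $\operatorname{dist}(f_v(y_l),y_l')\to0$. Apply Lemma 4(b) to both sequences. Their limits are both finite or both infinite. We use primes for the data of the second limit, and show that

$$\text{the first limit future is $v$ followed by the second limit future.} \tag{8}$$

We also show that $d=d'$ unless both limits have type III. In type III the future determines the label, because the delays are congruent modulo $N$. These facts give the desired contradiction.

In Case S we have $f_{wv}(q)=f_{w'}(q')$, so the addresses agree by (G2). This excludes mixed types. In type I, the first block of letters $\mathtt 2$ gives $d=d'$, and then $wv=w'$.

In type III, we have $\cdots\nu\nu wv=\cdots\nu\nu w'$. The right side has minimal period $N$. Hence $wv$ is a prefix of $\nu^\infty$ and $|wv|\equiv|w'|\pmod N$, which gives (8). This argument also covers two limits of type III in Case U.

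In Case U, equality of finite limits holds identically in $e$, by the choice of $e$. The linear part in $e$ vanishes exactly in type III. The remaining finite cases therefore involve only types I and II, and give

$$\kappa A_{wv}Z=\kappa'A_{w'}Z'\quad\text{on }E_1. \tag{9}$$

Here $Z$ is the inclusion of $E_1$ in type I, and $Z=\xi\phi_d$ in type II.

For infinite limits, $|f_v(y_l)-y_l'|=o(|y_l'|)$. The ratios $\kappa_l/\kappa_l'\in\Theta$ are thus bounded away from zero and infinity, and are constant along a subsequence. The choice of $e$ again gives (9), for some $\kappa,\kappa'\in\Theta$.

Evaluate (9) at $\zeta$, using (4).

- *Mixed types.* A conjugate of $\mathtt 1$ and a conjugate of $\omega$ would have matrices with a common eigenvector. By (G3) they would commute, so the second would be a power of the first. Exponent sums exclude this.
- *Both of type I.* By (G3), $wv=\mathtt 1^kw'$ in $\mathbb F$ for some $k\in\mathbb Z$. Then $\kappa\mu_1^k=\kappa'$, so $k=0$ and $\kappa=\kappa'$. Hence $wv=w'$, $d=d'$ and $\gamma=\gamma'$, which gives (8).
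- *Both of type II.* By (G3), $wv=\omega^kw'$ for some $k\in\mathbb Z$, and $\kappa\lambda^k\mu_1^d=\kappa'\mu_1^{d'}$. Hence $d=d'$, and $M'=M-k$ if the limits are finite. Thus $\gamma=\omega^k\gamma'$ if $k\ge0$, and $\gamma'=\omega^{-k}\gamma$ if $k<0$. Both give (8). ∎

### 3.4 Main result

**Theorem 1.** Let the nominal system satisfy (G1)–(G4), as almost every system does. Let $\nu$ be a cycle of minimal period $N$ satisfying Assumption 1, and let $\mathcal D$ be a finite nonempty set of delays. The following are equivalent.

(i) One law $u:\mathbb R^n\to\mathbb K$ robustly stabilizes $\nu$ with every constant delay $d\in\mathcal D$.

(ii) The elements of $\mathcal D$ are congruent modulo $N$.

In particular, such a law exists for every single delay. It can be chosen piecewise constant on a locally finite semialgebraic partition, which is finite if some mode is Schur.

**Proof.** Assume (i). Definition 1(a), with $\varepsilon=0$ and $x_0=\rho_0$, gives

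$$u(\rho_k)=\nu_{k+d}\qquad\text{for all }k\ge0,\ d\in\mathcal D. \tag{10}$$

Differences of delays are therefore periods of $\nu$, which is (ii).

Assume (ii). If $N=1$, a constant law works, so let $N\ge2$.

*The law.* Put $\theta=c_\emptyset/4\le1/4$ and $\psi(x)=|\Pi_sx|/\langle x\rangle$. The function $\psi$ is uniformly continuous, vanishes on $G$, and is at least $4\theta$ on $\Gamma$. For $0<t\le\theta$, define

$$W_t=\{x:|x|\le t\}\ \text{ in Case S},\qquad W_t=\{x:1+|x-\Pi_1x|\le t|\Pi_1x|\}\ \text{ in Case U}.$$

The set $W_t$ is invariant under $A_1$ and contains a uniform neighborhood of $W_{t/2}$. On $W_\theta$ we have $\psi\le\theta$ and $\langle A_1^kx\rangle\ge\langle x\rangle/2$ for all $k$. In Case U we also have $|\Pi_1x|\ge\langle x\rangle/2$ there.

Consider the points $z=f_v(y)$ covered by Lemma 5(b) with $|v|\le2\bar d+1$. In Case S they are bounded, and in Case U the ratio $|\Pi_1z|/\langle z\rangle$ is bounded below. Hence there is $J\ge2\bar d+1$ such that all of them satisfy

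$$A_1^jz\in W_{\theta/4}\qquad\text{for }j\ge J-2\bar d-1. \tag{11}$$

The remaining constants are chosen in this order: a small $\eta$, a small $\delta\le\eta$, the time $T$ of Lemma 3, a large $L$, and a small $\varepsilon_0\le\delta$. Each requirement below on one of them involves only earlier constants.

Let $\Gamma'$ be a maximal $\eta/2$-separated subset of $\Gamma$. Let $U_\Gamma$ be the open $\eta$-neighborhood of $\Gamma'$, and $U_G$ the open $\delta$-neighborhood of $G$. Define

$$u(x)=\begin{cases}\text{the label of }y,&\operatorname{dist}(x,y)<\eta,\ y\in\Gamma',\\ \mathtt 2,&x\in U_G,\\ \mathtt 1,&\text{otherwise.}\end{cases} \tag{12}$$

For small $\eta$, the values of $\psi$ show that $U_\Gamma$ is disjoint from $U_G$ and from $W_\theta$. If also $2\eta<c_\emptyset$, Lemma 5(a) shows that $u$ is well defined. It also shows that $u(x)$ is the label of any marker within $\eta/2$ of $x$.

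The balls used in (12) are semialgebraic and form a locally finite family, which is finite in Case S.

Fix $d\in\mathcal D$ and an $\varepsilon$-solution with $\varepsilon\le\varepsilon_0$. We say that at time $k$ the solution is:

- *ready* if its pending word is $\mathtt 1^d$ and $x_k$ is within $\delta$ of the origin of a route of type I;
- *guided* if $x_k$ is within $\eta$ of a marker whose future starts with $\sigma_k\cdots\sigma_{k+L-1}$.

*Step 1. A solution that is ready at time $0$ is guided at time $|h_d|$, and $x_{|h_d|}\in U_\Gamma$.*

Let $q$ be the origin concerned. In Case U, the points $\mu_1^jq$, $1\le j\le d$, have $\psi=0$. They are also uniformly separated from $G$, because $\mu_1^j\notin\Theta$ and $|q|\ge|e|$. By (3), $u(x_0)=\mathtt 2$ and $u(x_1)=\dots=u(x_d)=\mathtt 1$.

In Case S, $U_G$ is a Euclidean ball that $A_1$ contracts strictly. For small $\varepsilon_0$, it follows that $u(x_0)=\dots=u(x_d)=\mathtt 2$. The next $d+1$ states are close to the points $f_{\mathtt 2^j}(0)$, $1\le j\le d+1$. By (G2), these points lie outside the closed set $\Gamma\cup G$. Thus $u(x_{d+1})=\dots=u(x_{2d+1})=\mathtt 1$.

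In both cases the solution executes $h_d$ and then has pending word $\mathtt 1^d$. It is then within $2\Lambda^{2\bar d+2}\delta$ of the marker $f_{h_d}(q)$ on the route with delay $d$. The future of this marker starts with $\mathtt 1^d$.

Require $2C_0\Lambda^{2\bar d+2}\delta\le\eta/4$ and $\Lambda^L\varepsilon_0<\eta/4$. By (3) and (6), the solution stays within $\eta/2$ of the successive markers for up to $L$ steps, as long as it follows this future. Their labels supply the correct letters $d$ steps later. Induction proves the claim.

*Step 2. Suppose that $\operatorname{dist}(x_0,y)\le2C_0\eta$, where either $y\in\Gamma$, or $y\in G$ and $\sigma_d=\mathtt 2$. If $x_1,\dots,x_J\notin U_\Gamma$, the solution is ready at some time at most $J+T$.*

For $d+1\le j\le J$, Lemma 5(b) applies to $v=\sigma_0\cdots\sigma_{j-1}$ and gives $\psi(f_v(y))\ge c_v$. Only finitely many words occur here. For small $\eta$, (3) therefore gives $x_j\notin U_G$, and hence $u(x_j)=\mathtt 1$.

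It follows that $\sigma_j=\mathtt 1$ for $2d+1\le j\le J+d$. By (3) and (11), $x_J\in W_{\theta/2}$ if $\eta$ is small.

We now argue inductively over the next $T$ steps, up to the first visit to $U_G$. The state $x_{J+k}$ is within $\Lambda^T\varepsilon$ of $A_1^kx_J\in W_{\theta/2}$. For small $\varepsilon_0$ it lies in $W_\theta$, and hence outside $U_\Gamma$. Only the mode $\mathtt 1$ is therefore issued before that visit.

For $\delta<1/2$, the second alternative of Lemma 3 is impossible at $x_J$. So the visit occurs within $T$ steps, provided $\Lambda^T\varepsilon_0<\delta/2$. At that time the pending word is $\mathtt 1^d$. In Case U, the gate visited has a nonzero component in $E_1$, because the state lies in $W_\theta$. In both cases the solution is ready.

*Step 3. Let $H=3T+2J+5\bar d+4$. There is $C_1$, independent of $L$, such that every solution satisfies one of the following: $\langle x_k\rangle\le\langle x_0\rangle/2$ for some $k\le H$; or it is guided at some $k\le H+L$ with $\langle x_k\rangle\le C_1\langle x_0\rangle$.*

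Suppose that $x_0,\dots,x_{d+T}$ avoid $U_\Gamma\cup U_G$. Mode $\mathtt 1$ is then active from time $d$ to time $d+T$. Lemma 3 and (3) give some $k\le d+T$ with $\langle x_k\rangle\le2\delta\Lambda^{\bar d}\langle x_0\rangle$. For small $\delta$, this is the first alternative.

If instead the solution visits $U_G$, then either it visits $U_\Gamma$ within $J$ more steps, or Steps 2 and 1 bring it there. We may therefore assume that it comes within $\eta$ of a marker by time $2T+J+3\bar d+2$.

If the next $L$ modes agree with the future of that marker, the solution is guided. Otherwise, let $t$ be the time of the first disagreement. By (3) and (6), $x_t$ is within $2C_0\eta$ of a marker $y$ whose future does not start with $\sigma_t$.

No word $v=\sigma_t\cdots\sigma_{t+j-1}$ with $1\le j\le J$ is then a prefix of the future of $y$. Lemma 5(a) gives $\operatorname{dist}(f_v(y),\Gamma)\ge c_v$. For small $\eta$, (3) shows that $x_{t+1},\dots,x_{t+J}\notin U_\Gamma$. By Steps 2 and 1, the solution is guided within $J+T+2\bar d+2$ further steps.

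The elapsed time consists of at most $H$ arbitrary steps and one stretch of fewer than $L$ steps along a future. By (3) and (5), we may take $C_1=4C_0\Lambda^H$.

*Step 4. Convergence.*

With $C$ from (2), take $r=\eta/(4C)$ and require $C\varepsilon_0<\eta/4$. Each $\rho_i$ is a marker with label $\nu_{i+d}$, and $\operatorname{dist}(x,y)\le|x-y|$. Induction with (2) proves Definition 1(a). Call the solution *locked* once its state and pending word satisfy the hypothesis of that property.

Consider the second alternative of Step 3. By (3) and (5),

$$\langle x_{k+L}\rangle\le2C_0\big(\beta^LC_1\langle x_0\rangle+1\big).$$

Require $8C_0C_1\beta^L\le1$. If $\langle x_0\rangle\ge8C_0$, then $\langle x_{k+L}\rangle\le\langle x_0\rangle/2$.

If $\langle x_0\rangle<8C_0$, the state $x_k$ and its guiding marker lie in a bounded set independent of $L$. By Lemma 4(a), the guided solution starts following $\nu$ after a number of steps bounded independently of $L$. For large $L$ and small $\varepsilon_0$, (2) shows that it is locked at time $k+L-d$.

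Thus, from any initial data, within $P=H+2L$ steps the solution either locks or halves $\langle x\rangle$. Since $\langle x\rangle\ge1$, iteration gives a locking time $k_0\le P(1+\log_2\langle x_0\rangle)$, with

$$\langle x_k\rangle\le2\Lambda^P2^{-k/P}\langle x_0\rangle\qquad\text{for }k\le k_0.$$

The error $|x_k-\rho_{k+i}|$ is at most a constant times $\langle x_k\rangle$. Combining this bound with (2) after time $k_0$ proves Definition 1(b). ∎

**Corollary 1.** Fix $\nu$ and a finite set $\mathcal D$ satisfying (ii). Among the systems satisfying Assumption 1, those for which (i) holds form an open set of full measure.

**Proof.** Only openness remains. For a nearby system and small $\varepsilon$, every $\varepsilon$-solution is an $\varepsilon_0$-solution of the original system. The conclusions of Definition 1 about $\sigma$ therefore persist under the same law, with radius $r/2$ around the new cycle.

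Once $\sigma$ follows $\nu$, apply (2) to the new system. Before the time $C(1+\log\langle x_0\rangle)$, constant error terms are absorbed by the inequality $1\le e^{1-k/C}\langle x_0\rangle$. ∎

**Remark 1.** The law also tolerates small measurement errors. Suppose that $u$ is evaluated at $\hat x_k$, where $|\hat x_k-x_k|\le\varepsilon\langle x_k\rangle$ and $\varepsilon$ is small. Then $(\hat x,\sigma)$ is a $C'\varepsilon$-solution of (1), for a constant $C'$.

**Remark 2.** Theorem 1 is an existence result. Its constants depend on the system, the cycle and $\mathcal D$. The margin $\varepsilon_0$ may be small and the transient large, and we do not claim the performance of a predictor.

## 4. Illustrative examples

### 4.1 Systems that need memory

The scalar systems below have invertible modes and distinct cycle points, and they satisfy Assumption 1. The predictor of Portilla et al. (2024) therefore applies to them.

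**Proposition 1.** (a) Let $f_1(x)=x/2+1$, $f_2(x)=-x$ and $\nu=\mathtt{12}$, whose limit cycle is $\{-2/3,2/3\}$. If $d\equiv1\pmod3$, then every law $u:\mathbb R\to\{\mathtt 1,\mathtt 2\}$ has a nominal solution that remains in $\{-2,2\}$.

(b) For any $d\ge1$, let

$$f_1(x)=\frac12-\frac{x-1/2}{1-2^{-d}},\qquad f_2(x)=\frac x2,\qquad \nu=\mathtt 2^{d+1}\mathtt 1.$$

No law robustly stabilizes $\nu$ with delay $d$.

**Proof.** (a) If $u(2)=\mathtt 1$, take $x_k=2$ and $\sigma_k=\mathtt 1$. If $u(2)=u(-2)=\mathtt 2$, take $x_k=2(-1)^k$ and $\sigma_k=\mathtt 2$.

In the remaining case, $u(2)=\mathtt 2$ and $u(-2)=\mathtt 1$. Repeat the states $(2,2,-2)$ with the modes $(\mathtt 1,\mathtt 2,\mathtt 2)$. This trajectory has period three and satisfies $\sigma_{k+1}=u(x_k)$. It is therefore a solution whenever $d\equiv1\pmod3$.

(b) Here $|A_\nu|\le1/2$ and $\rho_i=2^{-i}$ for $0\le i\le d+1$. Identity (10) does not use genericity, and it forces $u(1/2)=\nu_{d+1}=\mathtt 1$. Then $x_k=1/2$, $\sigma_k=\mathtt 1$ is a solution that never follows $\nu$. ∎

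### 4.2 An explicit memoryless law

A suitable law can be much simpler than (12). Take $f_1(x)=x/3$, $f_2(x)=(x+2)/3$, $\nu=\mathtt{12}$ and $d=1$, so that $\rho_0=3/4$ and $\rho_1=1/4$.

Any stabilizing law must take the values $\mathtt 2,\mathtt 1,\mathtt 2,\mathtt 1$ at $0,1/4,3/4,1$. This follows from (10) and from the fixed points of the two modes. At least three thresholds are thus needed. Three suffice:

$$u(x)=\mathtt 2\ \text{ on }\big(-\infty,\tfrac16\big)\cup\big[\tfrac{13}{18},\tfrac{17}{18}\big),\qquad u(x)=\mathtt 1\ \text{ elsewhere.}$$

Indeed, the eight intervals $f_{abc}([0,1])$ are at Euclidean distance at least $1/54$ from the thresholds. The distance from $x_k$ to the interval of its last three modes has upper limit at most $6\varepsilon/(2-3\varepsilon)$. This is less than $1/54$ for $\varepsilon\le1/200$.

Hence, after a transient, $\sigma_{k+1}=\mathtt 2$ exactly when $\sigma_{k-3}\sigma_{k-2}\sigma_{k-1}\in\{\mathtt{111},\mathtt{211},\mathtt{212},\mathtt{122}\}$. The sixteen windows of four consecutive modes then evolve as follows:

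$$\mathtt{1111}\to\mathtt{1112}\to\mathtt{1122}\to\mathtt{1221}\to\mathtt{2212}\to\mathtt{2121}\leftrightarrow\mathtt{1212},$$

$$\mathtt{2122}\to\mathtt{1222}\to\mathtt{2222}\to\mathtt{2221}\to\mathtt{2211}\to\mathtt{2111}\to\mathtt{1112},$$

$$\mathtt{1121}\to\mathtt{1211}\to\mathtt{2111},\qquad\mathtt{2112}\to\mathtt{1122}.$$

Every solution therefore ends up following $\nu$, and (2) applies.

## 5. Conclusions

For almost every discrete switched affine system, a Schur monodromy matrix is enough to stabilize the limit cycle from the delayed state alone, with a positive uncertainty margin. For these systems, one law handles a finite set of constant delays exactly when the delays agree modulo the period. For every delay, there are also exceptional systems that require memory or a clock.

Characterizing the exceptional systems, and finding the best margin that a memoryless law can achieve, remain open.
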